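# When Is Attention Exactly Bayes? Gaussian Rigidity and Quantized Two-Cluster Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Smart et al. (2026) denoise a corrupted context in two stages. Looped Gaussian self-attention turns the noisy tokens into an estimate of the prior, and one cross-attention step returns the posterior mean under that estimate. We ask for which priors a *fixed* network of this kind, with finite depth and bandwidth, becomes exactly Bayes-optimal as the context grows. The known examples are isotropic Gaussians. We prove, in every dimension and without regularity or moment assumptions, that no other prior is recovered exactly at arbitrarily small noise levels. At a single noise level this characterization fails. If the kernel is no wider than the noise, every sufficiently deep network exactly recovers infinitely many two-cluster priors. Their separations are quantized, approaching geometric progressions whose ratio is that of the noisy to the clean cluster width. The cause is an effective force between clusters that changes sign periodically in the logarithm of their distance.

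## 1 Introduction

Attention admits a statistical reading as in-context denoising [14]. When every token is corrupted, Smart, Ganguly, Metya, Morozov and Sengupta [15] identify an empirical Bayes procedure inside a minimal attention-only transformer. Stage 1 refines a particle prior across depth. Stage 2 queries that prior with the original noisy token.

Their recovery theorem sends the inverse temperature $\beta$, and with it the depth, to infinity. Their stopping-time calculation shows that this limit is not always needed: an isotropic Gaussian prior is reached exactly, at finite $\beta$ and in finite time. Ganguly and Sengupta [9] show that anisotropic Gaussians already retain a bias under every common stopping time. This suggests a question.

*Does exact recovery by a finite attention network characterize isotropic Gaussians?*

The answer depends on how many noise levels are required. We prove three results.

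1. **Rigidity across noise levels.** At fixed bandwidth, a prior recovered exactly along a sequence of noise levels tending to zero is an isotropic Gaussian (Theorem 3.1).

2. **Oscillating influence.** Under repeated corruption and refinement, the influence of a distant token on a Gaussian cluster has no limit. It oscillates periodically in the logarithm of the distance (Theorem 4.1).

3. **Non-Gaussian priors at one noise level.** This oscillation binds two clusters at a discrete set of separations (Theorem 4.2). To our knowledge these are the first non-Gaussian priors for which the algorithm of [15], with its parameters held fixed, is proved to converge to the Bayes rule.

## 2 Problem formulation and background

**The two-stage denoiser.** Tokens are drawn independently from a prior $P$ on $\mathbb R^d$ and corrupted by $\mathcal N(0,\sigma^2I)$ noise. We rescale space so that $\beta=1$. The noise variance is then $\tau=\beta\sigma^2$. Write $g_v$ for the law $\mathcal N(0,vI)$ and for its density. A Stage 1 layer with step size $\eta$ acts on a probability measure $\mu$ by

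$$
u_\mu=g_1*\mu,\qquad T_\mu(x)=x+\eta\nabla\log u_\mu(x),\qquad \mathcal L\mu=(T_\mu)_\#\mu .
$$

For an empirical measure, this is the leaky residual update in Algorithm 1 of [15]. We assume $0<\eta\le 1/2$ throughout. If $\mu^N$ is the empirical law of $N$ noisy tokens, Stage 2 after $L$ layers returns $m_{\mathcal L^L\mu^N}$, where

$$m_\nu(y)=y+\tau\nabla\log(g_\tau*\nu)(y)$$

is the posterior mean under the prior $\nu$.

**Definition 2.1 (Exact priors).** A prior $P$ is *exact* for $(\tau,\eta,L)$ if $\mathcal L^L(P*g_\tau)=P$.

**Proposition 2.2.** *As $N\to\infty$, $m_{\mathcal L^L\mu^N}$ converges almost surely, uniformly on compact sets. Its limit is the Bayes rule $m_P$ if and only if $P$ is exact.*

*Proof.* If $\mu_n\to\mu$ weakly, then $T_{\mu_n}\to T_\mu$ and $m_{\mu_n}\to m_\mu$ locally uniformly. Hence $\mathcal L$ is weakly continuous, and the limit is $m_\nu$ with $\nu=\mathcal L^L(P*g_\tau)$. The function $m_\nu$ determines the probability density $g_\tau*\nu$, and therefore $\nu$. ∎

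**Two properties of a layer.** The matrix $I+\nabla^2\log u_\mu$ is a covariance, so $\nabla T_\mu\succeq(1-\eta)I$. Thus $T_\mu$ is a diffeomorphism, increasing when $d=1$, and every exact prior has a smooth positive density. Also, Jensen's inequality gives $\exp(\frac12|\nabla\log u_\mu|^2)\le(2\pi)^{-d/2}/u_\mu$. Consequently

$$
|\nabla\log u_\mu(x)|\le |x|+R+\sqrt{2\log(1/\mu(B_R))}\qquad(R>0).\tag{1}
$$

**Gaussian priors.** A layer sends $g_{v_\ell}$ to $g_{v_{\ell+1}}$, where [5]

$$
v_{\ell+1}=c_\ell^2v_\ell,\qquad c_\ell=1-\frac{\eta}{1+v_\ell}.
$$

Put $q_\ell=v_\ell/(1+v_\ell)$. The variance removed is $v_\ell-v_{\ell+1}=\eta q_\ell(1+c_\ell)<2\eta$. It follows that $v_0-v_L$ increases from $0$ to $2\eta L$ as $v_0$ runs over $(0,\infty)$.

So whenever $2\eta L>\tau$, there is a unique $s>0$ for which $g_s$ is exact. The threshold is the depth $\beta\sigma^2/(2\eta)$ proposed in [15]. From Section 4 onward, $v_\ell$ denotes this orbit:

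$$
v_0=s+\tau,\qquad v_L=s,\qquad \kappa=\prod_{\ell<L}c_\ell=\sqrt{\frac{s}{s+\tau}} .
$$

Since $\tau\ge \eta Ls/(1+s)$, we have $s\to0$ as $L\to\infty$.

## 3 Exact recovery across noise levels

We first keep the prior and bandwidth fixed, and allow the step size and depth to be tuned freely to the noise.

**Theorem 3.1 (Gaussian rigidity).** *For a probability measure $P$ on $\mathbb R^d$, the following are equivalent.*

1. *For every $\tau>0$, $P$ is exact for some $(\tau,\eta,L)$.*
2. *$P$ is exact for a sequence $(\tau_n,\eta_n,L_n)$ with $\tau_n\downarrow0$.*
3. *$P=\mathcal N(m,sI)$ for some $m\in\mathbb R^d$ and $s>0$.*

The proof is in Appendix A. In the small-noise limit, exactness forces the density $f$ of $P$ to solve $f=C(g_1*f)^p$. Iterating this equation gives a pointwise lower bound on $\nabla^2\log(g_1*f)$. A virial identity shows that the bound is attained on average, and hence everywhere.

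## 4 Exact recovery at one noise level

Now fix $(\tau,\eta,L)$ with $2\eta L>\tau$, and take $d=1$. A *cycle* is one corruption followed by $L$ layers, so exact priors are the fixed points of a cycle.

### 4.1 The influence of a distant token

Let $\mathcal E$ be the Banach space of $C^2$ functions modulo constants with norm $\|\phi\|=\max(\|\phi'\|_\infty,\|\phi''\|_\infty)$. Put $U_\ell=g_{1+v_\ell}$ and $H\phi=g_\tau*\phi$. Linearized at the Gaussian orbit, layer $\ell$ acts on test functions by $A_\ell\phi=\phi(c_\ell\,\cdot)+B_\ell\phi$, where

$$
B_\ell\phi(z)=\eta\int\phi'(c_\ell x)\,\partial_x\!\left[\frac{g_1(x-z)}{U_\ell(x)}\right]g_{v_\ell}(x)\,dx .
$$

The linearized cycle is $A=HA_0\cdots A_{L-1}$. The functional $\Lambda\phi=\int\phi'\,dg_s$ measures the response to a translation.

**Theorem 4.1 (Oscillating influence).** *There are an odd function $\psi\in\mathcal E$ and a number $\vartheta\in(0,1)$ with $A\psi=\psi$, $\Lambda\psi=1$ and*

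$$
\|A^n\phi-(\Lambda\phi)\psi\|\le C\vartheta^n\|\phi\|,\qquad |\psi'(x)|\le \frac{C}{1+|x|}.\tag{2}
$$

*Moreover, $\psi(x)-\Pi(x)\to0$ as $x\to+\infty$, for a real-analytic function $\Pi$ on $(0,\infty)$ with $\Pi(\kappa x)=\Pi(x)$. The function $\Pi$ is not constant.*

To first order, a small mass $\epsilon$ placed at $x$ eventually moves the cluster by $\epsilon\psi(x)$. Far from the cluster, its distance shrinks by the factor $\kappa$ in each cycle. Its total pull depends on the layer at which it arrives, and hence on $\log x$ modulo $\log\kappa$. Appendix B shows, by an argument related to Hardy's uncertainty principle, that no choice of parameters removes this dependence.

### 4.2 Two-cluster priors

Assume $\tau\ge1$, so that $q_0>1/2$. Consider two equal clusters at distance $2a$. A noisy token near their midpoint attends to both, so the first layer contracts it less than usual. This changes its arrival layer. The total effect is described by

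$$
F(a)=2\int_0^\infty\left[\Pi\!\left(\frac{a\,h(y)}{c_0}\right)-\Pi(a)\right]\cosh\frac{y}{2q_0}\,dy,
\qquad h(y)=c_0+\frac{2(1-c_0)}{1+e^y}.
$$

The bracket is $O(e^{-y})$, so the integral converges. Clearly $F(\kappa a)=F(a)$. Since $\Pi$ is analytic and nonconstant, $F$ is negative at a global maximum of $\Pi$ and positive at a global minimum. It is also analytic (Appendix B). Thus $F$ has finitely many zeros in each multiplicative period, and changes sign at two or more of them.

**Theorem 4.2 (Quantized exact priors).** *Fix $\tau\ge1$ and $0<\eta\le1/2$. There are $L_0$ and $s'>0$ such that the following holds for every $L\ge L_0$.*

*(i) Let $a_*$ be a zero at which $F$ changes sign. For every sufficiently large $n$ there are a symmetric exact prior $P_n$ and a number $a_n=(a_*+o(1))\kappa^{-n}$ such that*

$$
W_1\!\left(P_n,\ \tfrac12\mathcal N(-a_n,s)+\tfrac12\mathcal N(a_n,s)\right)\le Ce^{-a_n^2/(2(s+\tau))},\tag{3}
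$$

$$
P_n(|x|\ge a_n+r)\le e^{-r^2/(2s')}\qquad(r\ge0).\tag{4}
$$

*(ii) Conversely, if symmetric exact priors satisfy (3) and (4) with some fixed $C$ and some $a_n\to\infty$, then $F(a_n)\to0$.*

The proof occupies Appendices C–E. By Proposition 2.2, one finite network is asymptotically Bayes-optimal for all the $P_n$. Layers act coordinatewise on product measures. Products of the $P_n$ and $g_s$ therefore give exact priors on $\mathbb R^d$ with $2^j$ clusters, for every $j\le d$.

## 5 Related work

**Attention as empirical Bayes.** The architecture and the exact Gaussian stopping time are from [15]. The closest subsequent work is [9], which proves noncompact propagation of chaos, joint limits, and sharp reconstruction bounds for Gaussian priors. Its reconstruction results do not address non-Gaussian priors.

**Mean shift and clustering.** Stage 1 is relaxed Gaussian blurring mean shift [5, 7]. The energy inequality in Appendix A is the usual minorization argument for that algorithm; see [16]. Noiseless attractive attention forms clusters, which then merge [3, 10]. For standard aggregation–diffusion equations, stationary states are radially decreasing [6]. Theorem 4.2 shows that alternating attention with noise permits stationary states with two clusters.

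**Analytic ingredients.** The equation $u=g_1*u^p$ and its Gaussian solutions appear in $p$-adic string theory [2]. It is also an Euler–Lagrange equation for the $L^r\to L^{r'}$ norm of a Gaussian kernel, whose maximizers are Gaussian [12]. Theorem 3.1 needs a classification of all positive integrable solutions, which we prove directly. Binding through oscillatory interactions is familiar for solitons [13], and Appendix E is a Lyapunov–Schmidt reduction of that kind. Log-periodic sums are classical [8]. The growth comparison in Appendix B adapts the idea behind Hardy's theorem [11].

## 6 Discussion

Exact recovery across noise levels characterizes isotropic Gaussians, whereas exact recovery at one level does not. The difference comes from the variation of the cluster width during a cycle, which disappears in the small-noise limit. This variation lets the linearized cycle distinguish tokens by their arrival layer. Two clusters can then effectively repel, although each attention update is an average.

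**Outlook.** It would be interesting to determine whether chains of three or more clusters can be exact, and whether a unimodal exact prior must be Gaussian.

### Limitations

Theorem 4.2 assumes $\beta\sigma^2\ge1$ and a depth above an unoptimized threshold. Its priors are well separated and exponentially close to Gaussian mixtures, so it gives no guarantee for overlapping components. Its converse applies only under (3) and (4). We do not classify all exact priors at one noise level, nor the class $\mathcal A_\tau$ of [15], which concerns $\beta\to\infty$.

---

Throughout the appendices, $C$ and $\gamma$ denote large and small positive constants that may change from line to line.

## A Proof of Gaussian rigidity

The implication (1)⇒(2) in Theorem 3.1 is immediate. For (3)⇒(1), start from $v_0=s+\tau$ and choose $L$ so that $v_L<s$ when $\eta=1/2$. Then decrease $\eta$ continuously until $v_L=s$. It remains to prove (2)⇒(3). Write $u=u_P$.

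### A.1 The limiting equation

**Lemma A.1.** *Under condition 2, the density $f$ of $P$ satisfies $f=Cu^p$ for some $p>0$.*

*Proof.* Set

$$E(\mu)=\int u_\mu\,d\mu,\qquad D(\mu)=\int\frac{|\nabla u_\mu|^2}{u_\mu}\,d\mu .$$

The integrand of $D$ is bounded uniformly in $\mu$, by Cauchy–Schwarz. Hence $D$ is weakly continuous. Also $D(P)>0$, because $f>0$ and $u$ is not constant.

By convexity, $g_1(z')\ge g_1(z)\bigl(1-\frac12(|z'|^2-|z|^2)\bigr)$. Apply this with $z=x-y$ and $z'=T_\mu(x)-T_\mu(y)$, integrate, and symmetrize. This gives

$$E(\mathcal L\mu)-E(\mu)\ge(2\eta-2\eta^2)D(\mu)\ge\eta D(\mu).$$

Let $\mu_{n,\ell}$ be the law after $\ell$ layers in the $n$th network. Since $\|g_1-g_{1+2\tau}\|_\infty\le C\tau$, exactness yields

$$\eta_n\sum_{\ell<L_n}D(\mu_{n,\ell})\le E(P)-E(P*g_{\tau_n})\le C\tau_n .$$

By (1) and induction on $\ell$, there is $t_0>0$ such that a token starting at $x$ moves by at most $C\eta_n\ell(1+|x|)$ while $\eta_n\ell\le t_0$. After decreasing $t_0$, these layers satisfy $D(\mu_{n,\ell})\ge D(P)/2$ for large $n$. Thus $\min(\eta_nL_n,t_0)\le C\tau_n$. Along a subsequence, $2\eta_nL_n/\tau_n\to p\in[0,\infty)$, and $\mu_{n,\ell}\to P$ weakly, uniformly in $\ell$.

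Test exactness against $\phi\in C_c^\infty$, expand each step to first order, and divide by $\tau_n/2$. In the limit,

$$\int(\Delta\phi+p\nabla\log u\cdot\nabla\phi)\,dP=0 .$$

Therefore $w=f/u^p$ solves $\nabla\cdot(u^p\nabla w)=0$.

Take $\Phi(w)=w^2/(1+w)$, so that $0\le\Phi(w)\le w$ and $\Phi''>0$. Let $\chi_R=\chi(\cdot/R)$ be a smooth cutoff equal to one on $B_R$. Integration by parts and (1) give

$$
\int\chi_Ru^p\Phi''(w)|\nabla w|^2=\int\Phi(w)u^p\bigl(\Delta\chi_R+p\nabla\log u\cdot\nabla\chi_R\bigr)\le C\,P(B_R^c).
$$

Letting $R\to\infty$ shows that $w$ is constant. Integrability of $f$ excludes $p=0$. ∎

### A.2 Classification of its solutions

**Lemma A.2.** *If a probability density satisfies $f=Cu^p$, with $u=g_1*f$ and $p>0$, then $p>1$ and $f$ is a translate of $g_{1/(p-1)}$.*

*Proof.* Let $\omega$ be the probability measure with density proportional to $fu$. Put $J=\int|\nabla\log u|^2d\omega\in(0,\infty)$. Since $\nabla f=pf\nabla u/u$, integration by parts gives

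$$\int\frac{\Delta u}{u}\,d\omega=-pJ,\qquad \int\Delta\log u\,d\omega=-(p+1)J .$$

For $V(x)=x\chi_R(x)$, compute $-\int fV\cdot\nabla u$ in two ways: from $f\nabla u=\nabla(fu)/(p+1)$, and by symmetrization. We obtain

$$
\frac1{p+1}\int fu\,\nabla\!\cdot V=\frac12\iint(x-y)\cdot(V(x)-V(y))\,g_1(x-y)f(x)f(y)\,dx\,dy .
$$

The fields $V$ are uniformly Lipschitz, so we may let $R\to\infty$. Using $|z|^2g_1=d\,g_1+\Delta g_1$, we find $2d/(p+1)=d-pJ$. Hence $p>1$ and

$$\int\Delta\log u\,d\omega=-d\,\frac{p-1}{p}.\tag{5}$$

Next we use the standard preservation of semi-log-convexity by Gaussian convolution; compare [4]. Suppose $\nabla^2\log u\succeq-kI$ with $k>0$. Then $f=e^{\varphi-pk|x|^2/2}$ with $\varphi$ convex. Completing the square, with $Z$ standard Gaussian,

$$
u(x)=C\exp\!\left(-\frac{pk\,|x|^2}{2(1+pk)}\right)\mathbb E\exp\varphi\!\left(\frac{x}{1+pk}+\frac{Z}{\sqrt{1+pk}}\right).
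$$

The expectation is log-convex by Hölder's inequality. So $k$ can be replaced by $pk/(1+pk)$. Iterating from $k=1$ gives $\nabla^2\log u\succeq-\frac{p-1}{p}I$.

By (5), the trace of this inequality is an equality on $\omega$-average. The inequality is therefore an equality everywhere, and $\nabla^2\log f=-(p-1)I$. ∎

This proves Theorem 3.1.

## B The linearized cycle

We prove Theorem 4.1.

### B.1 Spectral gap

The kernel of $B_\ell$ is $\eta(z-q_\ell x)g_1(x-z)g_{v_\ell}(x)/U_\ell(x)$, and $g_{v_\ell}/U_\ell$ is a decaying Gaussian. Hence

$$|(B_\ell\phi)^{(i)}(z)|\le C_i\|\phi'\|_\infty e^{-\gamma z^2}\qquad(i\ge0).\tag{6}$$

Expanding the product that defines $A$ gives $A=Q+B$, where $Q\phi(x)=\mathbb E\phi(\kappa(x+\sqrt\tau Z))$ and $B$ satisfies (6). On $\mathcal E$, we have $\|Q\|\le\kappa$, and $B$ is compact. By analytic Fredholm theory, the spectrum of $A$ in $|z|>\kappa$ consists of isolated eigenvalues of finite algebraic multiplicity.

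To locate them, test against shifted Gaussians. Let $\Phi=\phi*g_{v_{\ell+1}}$, which is entire. Completing the square gives

$$
(A_\ell\phi*g_{v_\ell})(b)=\Phi(c_\ell b)+(1-c_\ell)\,b\,e^{-\alpha_\ell b^2}\Phi'(c_\ell q_\ell b),\qquad \alpha_\ell=\frac1{2(1+v_\ell)^2}.\tag{7}
$$

This map is triangular on Taylor series at $b=0$. Its diagonal entry in degree $n\ge1$ is

$$c_\ell^n+n(1-c_\ell)(c_\ell q_\ell)^{n-1}.$$

The entry equals one for $n=1$. For $n\ge2$ it lies in $(0,1)$, because $q_\ell<1$ and $c^n+n(1-c)c^{n-1}\le1$.

Since $g_s*g_\tau=g_{v_0}$, the action of $A$ on $\phi*g_s$ is the composition of these maps. In particular $\Lambda A=\Lambda$, so $1$ lies in the spectrum and is an eigenvalue.

Consider an eigenvector $\phi$ whose eigenvalue has modulus at least one. The first nonconstant Taylor term of $\phi*g_s$ must have degree one. Thus the eigenvalue is $1$ and $\Lambda\phi\ne0$. The eigenspace is therefore spanned by a single $\psi$ with $\Lambda\psi=1$. There is no Jordan block, since applying $\Lambda$ to $(A-1)\phi=\psi$ would give $0=1$.

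This proves the first estimate in (2). Reflection commutes with $A$, so $\psi$ has an odd representative, and $A\psi=\psi$ as functions.

### B.2 Behavior at infinity

Put $j=B\psi$ and $J=j*g_s$. Iterating $\psi=Q\psi+j$, and using $\kappa^2\tau=s(1-\kappa^2)$, gives

$$\psi(x)=\sum_{n\ge0}j_n(\kappa^nx),\qquad j_n=j*g_{s(1-\kappa^{2n})},\quad j_0=j .$$

These functions are odd. By (6),

$$|j_n'(x)|\le Ce^{-\gamma x^2},\qquad |j_n(x)-J(x)|\le C\kappa^{2n}|x|e^{-\gamma x^2}.$$

Summing the first bound gives the second estimate in (2). The second bound and dominated convergence show that $\psi-\Pi\to0$ at $+\infty$, where

$$\Pi(x)=\sum_{n\in\mathbb Z}J(\kappa^nx).$$

We have $J(0)=0$ and $|J(x+iy)|\le Ce^{Cy^2-\gamma x^2}$. Thus the series converges locally uniformly in a sector around $(0,\infty)$. So does the integral defining $F$ when $q_0>1/2$. Both functions are therefore analytic.

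### B.3 The oscillation never vanishes

Let $\psi_\ell=A_\ell\cdots A_{L-1}\psi$, with $\psi_L=\psi$, and put $\Psi_\ell=\psi_\ell*g_{v_\ell}$. These are odd entire functions with $\Psi_\ell'(0)=1$ and $\Psi_0=\Psi_L$. By (7),

$$
\Psi_\ell(b)=\Psi_{\ell+1}(c_\ell b)+(1-c_\ell)\,b\,e^{-\alpha_\ell b^2}\Psi_{\ell+1}'(c_\ell q_\ell b).\tag{8}
$$

We compare their growth in the plane with their decay on the line. Define

$$
t_\ell=\limsup_{|b|\to\infty,\ b\in\mathbb C}\frac{\log^+|\Psi_\ell(b)|}{|b|^2},\qquad
\bar\alpha_\ell=\frac{\alpha_\ell}{1-q_\ell^2}=\frac1{2(1+2v_\ell)},
$$

$$
\lambda_\ell=\sup\{\lambda\ge0:\ \Psi_\ell^{(i)}(b)=O(e^{-\lambda b^2})\text{ on }\mathbb R\text{ for every }i\ge1\}.
$$

Each $t_\ell$ is finite, since $\Psi_\ell$ is the Gaussian convolution of a Lipschitz function. Equation (8) gives

$$t_\ell\le\max\bigl(c_\ell^2t_{\ell+1},\ \alpha_\ell+c_\ell^2q_\ell^2t_{\ell+1}\bigr).$$

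Applying this at an index $\ell<L$ where $t_\ell$ is largest shows that every $t_\ell\le\max_k\bar\alpha_k=\bar\alpha_{L-1}$.

A nonzero entire function of exponential type at most $t$ cannot be $O(e^{-\lambda z})$ on the positive axis with $\lambda>t$. This is a standard consequence of the Phragmén–Lindelöf principle [1, Chapter 5]. Apply it to $\Psi_\ell'(\sqrt z)$, which is entire because $\Psi_\ell'$ is even. We obtain

$$\lambda_\ell\le t_\ell\le\bar\alpha_{L-1}.\tag{9}$$

Now suppose that $\Pi$ is constant. Since $\Psi_L(b)=\sum_{n\ge0}J(\kappa^nb)$, for $b>0$ we have

$$\Psi_L(b)=\Pi-\sum_{n\ge1}J(\kappa^{-n}b).$$

Hence $\lambda_L>0$. Solving (8) for $\Psi_{\ell+1}(c_\ell b)$ and differentiating gives

$$c_\ell^2\lambda_{\ell+1}\ge\min\bigl(\lambda_\ell,\ \alpha_\ell+c_\ell^2q_\ell^2\lambda_{\ell+1}\bigr).$$

All these numbers are finite by (9). It follows that

$$v_{\ell+1}\lambda_{\ell+1}\ge\min(v_\ell\lambda_\ell,\ v_\ell\bar\alpha_\ell).$$

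The sequence $v_\ell\bar\alpha_\ell$ decreases, so $s\lambda_L\ge\min(v_0\lambda_0,\ v_{L-1}\bar\alpha_{L-1})$. But $\lambda_0=\lambda_L>0$ and $v_0>s$, so the minimum must be the second term. Then $\lambda_L\ge(v_{L-1}/s)\bar\alpha_{L-1}>\bar\alpha_{L-1}$, contradicting (9). ∎

## C Control of the outer tail

This is the step that requires large depth.

**Lemma C.1.** *Given $\tau$ and $\eta$, there are $s'\in(0,1/16)$ and $L_0>\tau/(2\eta)$ such that, for $L\ge L_0$, we have $s\le s'$ and the following property. Suppose that a probability measure $\mu$ on $\mathbb R$ satisfies $\mu([-1,1])\ge1/4$ and*

$$\mu((-\infty,-r])\le e^{-r^2/(2s')}\qquad(r\ge0).\tag{10}$$

*Then the laws $\bar\mu_\ell=\mathcal L^\ell(\mu*g_\tau)$ satisfy, for $r\ge0$,*

$$
\bar\mu_\ell((-\infty,-r])\le Ce^{-r^2/(2v_\ell+1)},\qquad \bar\mu_L((-\infty,-r])\le Ce^{-r^2/s'},
$$

*and $|T_{\bar\mu_\ell}(x)|\le C(1+|x|)$. The constant does not depend on $\mu$.*

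*Proof.* Reflect, so that we estimate right tails. Say that a law $\nu$ has *type* $[v^-,v^+]$ if

$$C^{-1}e^{-r^2/(2v^-)}\le\nu([r,\infty))\le Ce^{-r^2/(2v^+)}\qquad(r\ge0).$$

Such a law gives mass bounded below to a fixed interval $[0,R]$, so (1) applies. Every constant below depends only on the preceding types and constants.

The function $S(x)=\log\int e^{xy-y^2/2}\nu(dy)$ is convex and bounded below on $[0,\infty)$. The layer map is $T_\nu(x)=(1-\eta)x+\eta S'(x)$. For $\bar v>v^+$, completing the square gives

$$S(x)\le\frac{\bar v}{2(1+\bar v)}x^2+C\qquad(x\ge0).\tag{11}$$

*Narrow types remain narrow.* Let $v^\pm$ be close to $v$, and put $q=v/(1+v)$. If $(1+\epsilon)^2>v^+/v^-$, then for large $x$ the interval $[qx,(1+\epsilon)qx]$ has mass at least $\frac12\nu([qx,\infty))$. Restricting the integral to this interval gives a lower bound matching (11):

$$|S(x)-qx^2/2|\le\epsilon'x^2+C\qquad(x\ge0),$$

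where $\epsilon'$ can be made arbitrarily small by taking $v^\pm$ close to $v$. Convexity, with increments $\pm\sqrt{\epsilon'}x$, now gives

$$\left|T_\nu(x)-\left(1-\frac\eta{1+v}\right)x\right|\le O(\sqrt{\epsilon'})\,x+C .$$

Since $T_\nu$ is increasing, $\mathcal L\nu$ has a type arbitrarily close to the variance of $\mathcal Lg_v$.

*Small types contract.* If $v^+\le1/4$, take $\bar v=1/3$ in (11). For $x\ge1$,

$$S'(x)\le\frac{S(2x)-S(x)}{x}\le\frac x2+C .$$

Thus $(1-\eta)x-C\le T_\nu(x)\le(1-\eta/2)x+C$ for $x\ge0$. It follows that $\mathcal L\nu$ has type $[v^-/5,(1-\eta/2)v^+]$.

Let $\tilde v_\ell\le v_\ell$ be the Gaussian orbit starting from $\tau$. Choose $\ell_0$ with $\tilde v_{\ell_0}<1/8$. For $s'<\tau$, the initial law $\mu*g_\tau$ has type $[\tau-s',\tau+2s']$. Choose $s'$ so small that the upper type is at most $\tilde v_\ell+1/8$ through layer $\ell_0$. After that it is at most $\frac14(1-\eta/2)^{\ell-\ell_0}$. Finally, choose $L_0$ so that this is at most $s'/2$ at $\ell=L$, and so that $s\le s'$, whenever $L\ge L_0$. ∎

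## D One cycle near two clusters

Fix $\tau\ge1$ and $L\ge L_0$.

### D.1 Folding and the main estimate

Place the left cluster at the origin and the midpoint at $a$. A check accent denotes reflection $x\mapsto2a-x$. Let $\pi(x)=\min(x,2a-x)$. For a probability measure $\nu$ on $(-\infty,a]$, define

$$
\mu_0=\pi_\#(\nu*g_\tau),\qquad T_\ell=T_{(\mu_\ell+\check\mu_\ell)/2},\qquad \mu_{\ell+1}=(T_\ell)_\#\mu_\ell .
$$

Each $T_\ell$ is increasing and commutes with reflection. Hence every $\mu_\ell$ is supported in $(-\infty,a]$, and $(\nu+\check\nu)/2$ is exact precisely when $\mu_L=\nu$.

Write $\|\cdot\|_*$ for the norm dual to $\mathcal E$, and set

$$
\delta=\frac{1+v_0}{2a}\,g_{v_0}(a),\qquad
\mathcal D_a=\left\{\phi\in\mathcal E:\ |\phi'(x)|\le\frac1a+\frac1{1+|x|},\ |\phi''|\le1\right\},
$$

$$
\zeta_a(\phi)=2\int_0^\infty[\phi(ah(y))-\phi(c_0a)]\cosh\frac y{2q_0}\,dy .
$$

By (6), $A_\ell\mathcal D_a\subset C\mathcal D_a$. The functional $\zeta_a$ is bounded on $\mathcal D_a$. Both bounds are uniform for large $a$.

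**Proposition D.1.** *Fix $K$. Suppose that $\nu$ is supported in $(-\infty,a]$, satisfies (10), and has $\|\xi\|_*\le Ka\delta$, where $\xi=\nu-g_s$. As $a\to\infty$, we have $W_1(\mu_L,g_s)\le Ca\delta$ and*

$$
\langle\mu_L-g_s,\phi\rangle=\langle\xi,A\phi\rangle+\delta\,\zeta_a(A_1\cdots A_{L-1}\phi)+o(\delta),\tag{12}
$$

*uniformly in $\nu$ and $\phi\in\mathcal D_a$.*

### D.2 Proof of the estimate

Constants in this subsection may depend on $K$. Call a term *negligible* if it is $O(\delta e^{-\gamma a})$. For large $a$, Lemma C.1 applies to $(\nu+\check\nu)/2$.

The layer map generated by two unperturbed Gaussians is

$$
\bar T_\ell(x)=c_\ell x+\frac{2a(1-c_\ell)}{1+e^{y_\ell(x)}},\qquad y_\ell(x)=\frac{2a(a-x)}{1+v_\ell}.\tag{13}
$$

Because $v_0-v_1<2\eta\le1$, we can choose $\theta$ with $\max(\frac12,v_0-v_1)<\theta<1$. Define

$$
\rho_\ell^2=\frac{v_\ell+\theta}{v_0},\qquad r_0=a,\quad r_1=a-1,\quad r_{\ell+1}=c_\ell r_\ell+1\quad(\ell\ge1).
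$$

We have $\rho_0>\rho_1>1$ and $c_\ell\rho_\ell<\rho_{\ell+1}$. Hence $r_\ell\le\rho_\ell a$ for large $a$.

Put $\xi_\ell=\mu_\ell-g_{v_\ell}$. We prove inductively that

$$
W_1(\mu_\ell,g_{v_\ell})\le Ca\delta,\qquad \mu_\ell((r_\ell,a])\le C\delta/a .\tag{14}
$$

If $\phi$ is 1-Lipschitz, then $\|H(\phi\circ\pi)\|\le C$ and $\int|\phi\circ\pi-\phi|\,dg_{v_0}\le C\delta/a$. This proves (14) for $\ell=0$. Also $\|\xi*g_\tau\|_\infty\le Ca\delta$, so the density of $\mu_0$ satisfies

$$\mu_0\le g_{v_0}+\check g_{v_0}+Ca\delta .\tag{15}$$

**Step 1: linearizing the attention weights.** Assume (14) at layer $\ell$. We claim that

$$
\int_{x\le r_\ell}[\phi(T_\ell)-\phi(\bar T_\ell)]\,d\mu_\ell=\langle\xi_\ell,B_\ell\phi\rangle+o(\delta),\qquad
\int_{x\le r_\ell}|T_\ell-\bar T_\ell|\,d\mu_\ell\le Ca\delta .\tag{16}
$$

Drop the index on $T,U,v,c,\rho$, and let $V=g_1*\xi_\ell$. Then $|V|+|V'|+|V''|\le Ca\delta$, and

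$$T-\bar T=\eta\left[\log\left(1+\frac{V+\check V}{U+\check U}\right)\right]'.$$

On $|x|\le\rho a+1$ we have $\delta/U\le e^{-\gamma a^2}$, since $\theta<1$. On this interval, therefore,

$$|T-\bar T|\le Ca^2\delta/U=o(1).\tag{17}$$

We treat three regions, with $\epsilon>0$ small and fixed.

*The region $x<-\rho a$.* Both maps grow at most linearly. Lemma C.1 bounds the contribution by $Ca\exp(-\rho^2a^2/(2v+1))$. This is negligible because $\theta>1/2$.

*The region $\epsilon a\le|x|\le\rho a$.* Apply (14) to $1/U$ times a Lipschitz cutoff of this region. The Gaussian integral is $O(e^{-\gamma a^2})$, because $g_v/U$ is a decaying Gaussian. The error is at most $Ca^2\delta\max(1/U)=O(e^{-\gamma a^2})$. By (17), this region is negligible too.

*The region $|x|\le\epsilon a+1$.* We first bound $\check V(x)=\langle\xi_\ell,g_1(2a-x-\cdot)\rangle$ for $|x|\le a/4$. Split the test function at $3a/2$ with a Lipschitz cutoff. Its left part has Lipschitz constant $O(e^{-\gamma a^2})$. Its right part misses the support of $\mu_\ell$ and meets Gaussian mass at most $e^{-9a^2/(8v_0)}$. The same applies to the derivative, so

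$$|\check V|+|\check V'|\le\delta e^{-\gamma a^2},\qquad \check U/U+|\bar T-cx|\le e^{-\gamma a^2}\qquad(|x|\le a/4).$$

Here $\gamma$ is independent of $\epsilon$, while $1/U\le Ce^{\epsilon^2a^2}$ in the region under consideration. For small $\epsilon$, Taylor expansion therefore gives

$$T-\bar T=\eta(V/U)',\qquad \phi(T)-\phi(\bar T)=\eta\phi'(cx)(V/U)',$$

up to negligible errors. After multiplication by a cutoff, the last expression has Lipschitz constant at most $Ca^3\delta e^{\epsilon^2a^2}$. By (14), replacing $\mu_\ell$ with $g_v$ causes a negligible error. Removing the cutoff does too, by the decay of $g_v/U$. What remains is

$$\eta\int\phi'(cx)(V/U)'\,dg_v=\langle\xi_\ell,B_\ell\phi\rangle .$$

The same argument with $|(V/U)'|$ proves the second assertion in (16).

**Step 2: closing the induction.** At layer zero, (13), (15) and $2q_0>1$ give $\int|\bar T_0-c_0x|\,d\mu_0\le Ca\delta$. With (16), this proves the first part of (14) at layer one.

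By (13), (17) and monotonicity, $T_0(x)>a-1$ implies $x>a-C/a^2$. Equation (15) bounds the mass of that interval by $C\delta/a$. This proves the second part.

Now let $\ell\ge1$. For $x\le a$ we have $y_\ell(x)\ge a(a-x)/v_0$, because $v_0>1$. Hence

$$
\int_{x\le a}e^{-y_\ell}\,dg_{v_\ell}\le\exp\left(-\frac{a^2}{v_0}+\frac{v_\ell a^2}{2v_0^2}\right),
$$

which is negligible because $v_\ell<v_0$. If $e^{-y_\ell}$ is cut off between $a-1$ and $a-\frac12$, its Lipschitz constant is $O(e^{-\gamma a})$. Thus (14) shows that $\int_{x\le r_\ell}|\bar T_\ell-c_\ell x|\,d\mu_\ell$ is negligible.

Moreover, $T_\ell(r_\ell)=c_\ell r_\ell+o(1)\le r_{\ell+1}$. Monotonicity therefore propagates the second part of (14). On $(r_\ell,a]$, both $T_\ell(x)$ and $c_\ell x$ lie in $[0,a]$, where $\phi$ has oscillation $O(\log a)$. That interval contributes $O(\delta)$ to the transport cost and $O(\delta\log a/a)$ to the tested error.

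Together with (16), these estimates close the induction and give

$$\langle\xi_{\ell+1},\phi\rangle=\langle\xi_\ell,A_\ell\phi\rangle+o(\delta)\qquad(\ell\ge1).\tag{18}$$

**Step 3: the force from the first layer.** Since $\langle g_{v_0},B_0\phi\rangle=0$, equation (16) at layer zero reads

$$\langle\xi_1,\phi\rangle=\langle\xi,HA_0\phi\rangle+\langle g_{v_0},\Theta\rangle+\langle\xi,H\Theta\rangle+o(\delta),\tag{19}$$

where

$$\Theta=[\phi\circ\bar T_0-\phi(c_0\,\cdot)]\circ\pi+[(A_0\phi)\circ\pi-A_0\phi].$$

By (13) and the definition of $\mathcal D_a$,

$$
|\Theta(x)|\le C\begin{cases}
ae^{-y_0(x)},&x\le a/2,\\
e^{-|y_0(x)|}+(x-a)_+/a,&a/2\le x\le3a/2,\\
x,&x\ge3a/2 .
\end{cases}\tag{20}
$$

The second bracket in $\Theta$ has Gaussian integral $O(\delta/a^2)$. In the first, substitute $x=a\pm t$ with $t=(1+v_0)y/(2a)$. Its integral is exactly

$$
2\delta\int_0^\infty[\phi(ah(y)-c_0t)-\phi(c_0a-c_0t)]\,e^{-t^2/(2v_0)}\cosh\frac y{2q_0}\,dy .
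$$

The bracket is at most $C(1+y)e^{-y}$ in absolute value. For fixed $y$, setting $t=0$ changes the integrand by $o(1)$, uniformly on $\mathcal D_a$. Dominated convergence gives

$$\langle g_{v_0},\Theta\rangle=\delta\zeta_a(\phi)+o(\delta).$$

It remains to bound $\langle\xi,H\Theta\rangle$. By (20), $H\Theta$ and its first two derivatives are $O(e^{-\gamma a^2})$ on $(-\infty,a/2+1]$. Also $H\Theta=O(1/a)$ on $(-\infty,a]$, and $H\Theta=O(1+|x|)$ everywhere.

Split $H\Theta$ smoothly between $a/2$ and $a/2+1$. The left part pairs negligibly with $\xi$. For the right part, note that the mass and first moment of $g_s$ beyond $a/4$ are negligible, since $s<1/16$. Testing $\xi$ against a smooth step of width $a/4$ gives

$$\nu([a/2,a])\le g_s([a/4,\infty))+C\|\xi\|_*/a\le C\delta .$$

Hence $\langle\xi,H\Theta\rangle=O(\delta/a)$. Combining (18) and (19) proves (12). ∎

### D.3 Motion of the center

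By (2), a fixed multiple of $\psi$ belongs to $\mathcal D_a$. By (6) and Theorem 4.1, $\psi_1(x)-\Pi(x/c_0)\to0$ as $x\to+\infty$. Dominated convergence then gives $\zeta_a(\psi_1)=F(a)+o(1)$. Since $A\psi=\psi$ and $\psi$ is odd, (12) becomes

$$\langle\mu_L,\psi\rangle-\langle\nu,\psi\rangle=\delta\,(F(a)+o(1)).\tag{21}$$

This proves Theorem 4.2(ii). Indeed, translate a prior satisfying (3) and (4) by $a=a_n$ and fold it. Folding is 1-Lipschitz, so the resulting $\nu$ satisfies the hypotheses of Proposition D.1 for some fixed $K$. Exactness makes the left side of (21) vanish.

## E Construction of the exact priors

We prove Theorem 4.2(i). Choose $\epsilon>0$ so small that $F(a_*-\epsilon)$ and $F(a_*+\epsilon)$ have opposite signs and $a_*+\epsilon\le2(a_*-\epsilon)$. For large $n$, put $a_\pm=\kappa^{-n}(a_*\pm\epsilon)$.

Let $\mathcal C$ be the set of probability measures on $(-\infty,a_+]$ satisfying (10). It is convex and compact in $W_1$, and on it $W_1$-convergence is equivalent to weak convergence.

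**An invariant set.** Define the seminorm

$$
\mathsf N(\xi)=\sup_{k\ge0}\ \sup_{\|\phi\|\le1}\vartheta^{-k}\bigl|\langle\xi,A^k\phi-(\Lambda\phi)\psi\rangle\bigr| .
$$

By (2),

$$
\mathsf N(\xi)\le C\|\xi\|_*,\qquad \|\xi\|_*\le\mathsf N(\xi)+|\langle\xi,\psi\rangle|,\qquad \mathsf N(\xi\circ A)\le\vartheta\,\mathsf N(\xi).
$$

For $a\in[a_-,a_+]$, let $\mathcal K_a$ consist of those $\nu\in\mathcal C$ that are supported in $(-\infty,a]$ and satisfy

$$\mathsf N(\nu-g_s)\le Ka\delta,\qquad |\langle\nu,\psi\rangle|\le\delta .\tag{22}$$

Proposition D.1 applies on $\mathcal K_a$, with $K+1$ in place of $K$. Write $m(a,\nu)=\langle\mu_L,\psi\rangle$, which is $O(\delta)$ by (21). Choose $x_0$ with $\psi(x_0)>0$, and correct the center by setting

$$
\mathcal S_a\nu=\frac{\psi(x_0)\,\mu_L+|m|\,\boldsymbol\delta_{-\operatorname{sgn}(m)x_0}}{\psi(x_0)+|m|},
$$

where $\boldsymbol\delta$ denotes a point mass. This map is continuous in $(a,\nu)$. It satisfies $\langle\mathcal S_a\nu,\psi\rangle=0$ and $W_1(\mathcal S_a\nu,\mu_L)=O(\delta)$.

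If $\|\phi\|\le1$, then $\phi/a\in\mathcal D_a$. Thus (12) gives

$$\mathsf N(\mathcal S_a\nu-g_s)\le(\vartheta K+C_1+o(1))\,a\delta ,$$

where $C_1$ comes from $\zeta_a$ and is independent of $K$. Fix $K>C_1/(1-\vartheta)$. Then $\mathcal S_a\nu$ satisfies (22) for large $n$.

It also satisfies (10). For $r$ above a fixed constant larger than $|x_0|$, this follows from the bound $Ce^{-r^2/s'}$ in Lemma C.1. For smaller $r$, the distribution function of $\mathcal S_a\nu$ converges uniformly to that of $g_s$, and $g_s((-\infty,-r])\le\frac12e^{-r^2/(2s')}$. Hence $\mathcal S_a\mathcal K_a\subset\mathcal K_a$.

**Selecting the separation.** Let $\nu^0$ be $g_s$ conditioned on $[-a_-,a_-]$. Since $s<1/16$ and $a_+\le2a_-$, it lies in every $\mathcal K_a$, with strict inequalities in (22).

For $\nu\in\mathcal C$, let $\nu^\flat$ be its image under $x\mapsto\min(x,a)$. Define $\mathcal R_a\nu=(1-t)\nu^0+t\nu^\flat$, where $t\in[0,1]$ is the largest value for which (22) holds. The constraints are convex, continuous, and strict at $\nu^0$. Therefore $\mathcal R_a$ is a retraction onto $\mathcal K_a$, jointly continuous in $(a,\nu)$.

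Let $\varsigma=\operatorname{sgn}F(a_-)$, and let $\operatorname{proj}$ denote projection onto $[a_-,a_+]$. Consider the continuous self-map

$$
(a,\nu)\longmapsto\Bigl(\operatorname{proj}\bigl(a+\varsigma\,m(a,\mathcal R_a\nu)\bigr),\ \mathcal S_a\mathcal R_a\nu\Bigr)
$$

of the compact convex set $[a_-,a_+]\times\mathcal C$. By Schauder's theorem, it has a fixed point $(a,\nu)$.

At that point $\nu\in\mathcal K_a$, so $\mathcal R_a\nu=\nu$. Also $\langle\nu,\psi\rangle=0$, so (21) gives $m(a,\nu)=\delta(F(a)+o(1))$. At either endpoint the first coordinate would move strictly inward. Thus $a$ is interior and $m(a,\nu)=0$. The correction in $\mathcal S_a$ then vanishes, and $\mu_L=\nu$.

Translating $(\nu+\check\nu)/2$ by $-a$ gives a symmetric exact prior. Proposition D.1 gives (3), since $a\delta$ is a constant multiple of $e^{-a^2/(2v_0)}$. Equation (10) gives (4). The constants do not depend on $\epsilon$, so letting $\epsilon\to0$ sufficiently slowly with $n$ gives $\kappa^na_n\to a_*$. ∎

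## References

[1] R. P. Boas. *Entire Functions.* Academic Press, 1954.

[2] L. Brekke, P. G. O. Freund, M. Olson and E. Witten. Non-archimedean string dynamics. *Nuclear Physics B* 302, 1988.

[3] G. Bruno, F. Pasqualotto and A. Agazzi. A multiscale analysis of mean-field transformers in the moderate interaction regime. *NeurIPS*, 2025. arXiv:2509.25040.

[4] N. Bez, S. Nakamura and H. Tsuji. Stability of hypercontractivity, the logarithmic Sobolev inequality, and Talagrand's cost inequality. *Journal of Functional Analysis* 285, 2023.

[5] M. Á. Carreira-Perpiñán. Generalised blurring mean-shift algorithms for nonparametric clustering. *CVPR*, 2008.

[6] J. A. Carrillo, S. Hittmeir, B. Volzone and Y. Yao. Nonlinear aggregation-diffusion equations: radial symmetry and long time asymptotics. *Inventiones Mathematicae* 218, 2019.

[7] Y. Cheng. Mean shift, mode seeking, and clustering. *IEEE TPAMI* 17, 1995.

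[8] P. Flajolet, X. Gourdon and P. Dumas. Mellin transforms and asymptotics: harmonic sums. *Theoretical Computer Science* 144, 1995.

[9] S. Ganguly and A. M. Sengupta. Propagation of chaos for normalized Gaussian attention: noncompact laws and joint limits. arXiv:2612.16942, 2026.

[10] B. Geshkovski, C. Letrouit, Y. Polyanskiy and P. Rigollet. A mathematical perspective on transformers. *Bulletin of the AMS* 62, 2025.

[11] G. H. Hardy. A theorem concerning Fourier transforms. *Journal of the London Mathematical Society* 8, 1933.

[12] E. H. Lieb. Gaussian kernels have only Gaussian maximizers. *Inventiones Mathematicae* 102, 1990.

[13] B. A. Malomed. Bound solitons in the nonlinear Schrödinger–Ginzburg–Landau equation. *Physical Review A* 44, 1991.

[14] M. Smart, A. Bietti and A. M. Sengupta. In-context denoising with one-layer transformers: connections between attention and associative memory retrieval. *ICML*, 2025.

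[15] M. Smart, S. Ganguly, N. Metya, A. V. Morozov and A. M. Sengupta. Attention as in-context empirical Bayes: a two-stage view via particle dynamics. arXiv:2605.29351, 2026.

[16] R. Yamasaki and T. Tanaka. Convergence analysis of blurring mean shift. arXiv preprint, 2024.
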